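# On proximal dimension and evaluation complexity in constrained optimization with nonconvex regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

An expensive smooth function plus a cheap nonconvex regularizer is minimized under cheap constraints. With Lipschitz derivatives of order $p$, Birgin, Martínez, and Ramos reach an approximate KKT point in $O(\varepsilon^{-(p+1)/p})$ evaluations. We lower this exponent by using the dimension $s$ of a part of the range of the proximal map of the cheap data. Suppose that this set is bounded, that the cheap data are definable in an o-minimal structure, and that the expensive function is nonnegative with curvature bounded above. If the constants are known and model subproblems are solved globally, then $O(\varepsilon^{-\gamma})$ evaluations suffice in expectation, where
$$\gamma=\frac{p+1}{p}\cdot\frac{s}{s+2p+2}.$$
For every definable choice of regularizer and constraints with $s+p<(s-2)\sqrt{p+1}$, no smaller exponent is valid for finding feasible approximate KKT points that are no worse than the initial point. For unconstrained $L_q$ regularization with $0<q<1$, we compute $s$ and obtain a bound that is independent of the number of variables.

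**Key words:** Non-Lipschitz regularization, evaluation complexity, lower bounds, proximal map.

## 1 Introduction

When one ingredient of an optimization problem is much more expensive than the others, a method is naturally judged by how often it evaluates that ingredient. We adopt this measure for the problem
$$\text{Minimize } f(x)+\sigma\sum_{j}\pi(g_j(x))\ \text{ subject to } x\in\mathcal C:=\{x\in\mathbb R^n\mid H(x)=0,\ G(x)\le0\}.\tag{1}$$
Here $f$ is expensive, $g,H,G$ are cheap and continuously differentiable, $\sigma>0$, and $\pi$ is a concave penalty such as $t^q$ with $0<q<1$. Let $h$ equal the regularization term on $\mathcal C$ and $+\infty$ elsewhere, and put $\Psi=f+h$.

Birgin, Martínez, and Ramos [5] reformulated (1) as the smooth problem
$$\text{Minimize } f(x)+\sigma\sum_j y_j\ \text{ subject to } x\in\mathcal C,\ \ g_j(x)\le\pi^{-1}(y_j),\ \ y\ge0.\tag{2}$$
Their Theorem 4.1 shows that models of order $p$ reach a target value, or an approximate KKT (AKKT) point of (2), in $O(\varepsilon^{-(p+1)/p})$ evaluations. The same exponent is known without constraints [4], with inexpensive constraints [8], and with non-Lipschitz terms over convex sets [9, 10]. It cannot be reduced without further hypotheses [7]. For $p=1$, this remains so on $\mathbb R^n$ with fixed $n\ge6$ [16, 21].

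Smaller exponents are available for smooth functions on a cube of fixed dimension $n$ [6, 14, 19, 22]. The closest results to ours are those of Ou, Paudice, and Wang [16] and of Sun and Bao [18]. They found the optimal randomized exponents $2n/(n+4)$ for $p=1$, $n\ge6$, and $3n/(2n+12)$ for $p=2$, $n\ge5$. As $n$ grows, these tend to $(p+1)/p$.

We ask for the best exponent when the regularizer and the constraints are given. The answer involves an integer $s\le n$, which we call the proximal dimension, and the quantity
$$\gamma(s)=\frac{(p+1)s}{p(s+2p+2)}<\frac{p+1}{p}.$$
Our algorithm knows the constants in the assumptions and solves its model subproblems globally, neither of which is required in [5]. Only evaluations of $f$ are counted. Under the Taylor estimates of order $p$, we prove the following.

- If the initial level set lies in a known ball, then $O(\varepsilon^{-\gamma(n)})$ expected evaluations suffice. No constraint qualification is needed.
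- If $f\ge0$ has curvature bounded above, the cheap data are definable, and the set that defines $s$ is bounded, then $O(\varepsilon^{-\gamma(s)})$ expected evaluations suffice.
- Over this class of functions $f$, the exponent $\gamma(s)$ is optimal for **each** choice of definable data with $s+p<(s-2)\sqrt{p+1}$. This condition holds for $s\ge10$ if $p\le43$, and for $s\ge8$ if $p\in\{2,3\}$. The output is required to be feasible and no worse than the initial point.
- For the penalty $\sigma\sum_i|x_i|^q$ over any polyhedron, $s$ is bounded independently of $n$ and of the polyhedron. Without constraints, $s$ is explicit and the constant in the evaluation bound is independent of $n$ as well.

On the cube we have $s=n$, and the exponents of [16, 18] are recovered. In that special case, those papers have sharper lower bounds and cover smaller dimensions.

Section 2 fixes the optimality conditions, and Section 3 introduces the proximal dimension. The algorithm is analyzed in Section 4 and applied to sparsity penalties in Section 5. The lower bound occupies Section 6. Section 7 lists open questions.

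**Notation.** Norms are Euclidean, and $B(x,r)$ is a closed ball. The Fréchet and limiting subdifferentials [17] are $\hat\partial$ and $\partial$. The Taylor polynomial of $f$ of degree $p$ at $x$ is $T_x$. An *evaluation* returns $T_x$ at one point $x\in\mathbb R^n$.

## 2 Optimality conditions

The first assumption is the one imposed on penalties in [5], and it is in force throughout. The second holds when the $p$-th derivative of $f$ is Lipschitz continuous.

**Assumption A1.** *The function $\pi$ is continuous, vanishes on $(-\infty,0]$, and is $C^1$ on $(0,\infty)$. It restricts to a concave increasing bijection of $\mathbb R_+$ with a $C^1$ inverse.*

**Assumption A2.** *The function $f$ is $C^p$, $p\ge1$, and there is $M>0$ such that, for all $x,z$,*
$$|f(z)-T_x(z)|\le M\|z-x\|^{p+1},\qquad \|\nabla f(z)-\nabla T_x(z)\|\le M\|z-x\|^p .$$

A point $x\in\mathcal C$ is *$\varepsilon$-stationary* if $\|\nabla f(x)+v\|\le\varepsilon$ for some $v\in\partial h(x)$. Given $x^0\in\mathcal C$, it is an *$\varepsilon$-solution* if also $\Psi(x)\le\Psi(x^0)$. Some requirement on the value is needed, since the origin is always stationary in $L_q$ regularization.

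Our lower bound also covers the KKT conditions of [5, Thm. 3.1]. Let
$$K(x)=\sigma\sum_{g_j(x)>0}\pi'(g_j(x))\nabla g_j(x)+W(x),$$
where $W(x)$ is spanned by the gradients of the components of $g,H,G$ that vanish at $x$. We call $x\in\mathcal C$ an *$\varepsilon$-KKT point* if $\|\nabla f(x)+v\|\le\varepsilon$ for some $v\in K(x)$. Dropping the signs of the multipliers only strengthens the lower bound.

As in [5], an $(\eta/\eta/\varepsilon)$-AKKT point satisfies feasibility and complementarity within $\eta$ and has a Lagrangian gradient of norm at most $\varepsilon$. We extend $\pi^{-1}$ affinely to the negative axis.

**Lemma 2.1.** *If $x$ is $\varepsilon$-stationary and $\eta>0$, then every neighborhood of $(x,\pi(g(x)))$ contains an $(\eta/\eta/2\varepsilon)$-AKKT point of (2).*

*Proof.* There are $x'$ arbitrarily close to $x$ and $v'\in\hat\partial h(x')$ with $\|\nabla f(x')+v'\|<4\varepsilon/3$. By [17, Prop. 8.5], $x'$ locally minimizes $\ell+h$ for some $C^1$ function $\ell$ with $\nabla\ell(x')=-v'$. Hence $(x',\pi(g(x')))$ locally minimizes (2) with $\ell$ in place of $f$ [5, Thm. 2.1]. Every local minimizer is a limit of $(\eta/\eta/\frac\varepsilon3)$-AKKT points [2]. Near $x'$, replacing $\nabla\ell$ by $\nabla f$ changes the Lagrangian gradient by less than $5\varepsilon/3$. $\square$

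Under A2, the polynomial $T_x$ controls $\nabla f$ near $x$. This conversion therefore costs one evaluation, whatever the value of $\eta$.

## 3 Proximal dimension

Fix $\Lambda,\Delta>0$.

**Assumption A3.** *We have $f\ge0$ and $\Psi(x^0)<\Delta$. For some $L\in(0,\Lambda)$ and all $x,z$,*
$$f(z)\le f(x)+\nabla f(x)^T(z-x)+\tfrac L2\|z-x\|^2 .$$

**Assumption A4.** *The functions $\pi,g,H,G$ are definable in an o-minimal expansion of the real field.*

Assumption A4 allows polynomials, real powers, logarithms, and exponentials. It does not restrict $f$. We use the following facts; see [12] for the first three and [20, Ch. 5] for the last.

- Given $k$ and finitely many definable sets and functions, there is a finite partition into definable $C^k$ manifolds (cells), compatible with the sets, on which the functions are $C^k$.
- Definable maps do not increase dimension.
- A nonempty definable set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$.
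- A bounded definable set of dimension $s$ meets $O(\delta^{-s})$ cubes of a grid of side $\delta\le2$.

Let $P_\lambda(u)$ and $e_\lambda(u)$ be the set of global minimizers and the minimum value of $h+\frac\lambda2\|\cdot-u\|^2$. Define
$$S=\bigcup\{P_\lambda(u)\mid 0<\lambda<\Lambda,\ u\in\mathbb R^n,\ e_\lambda(u)<\Delta\}.$$
Under A4, the *proximal dimension* is $s=\dim S$. It does not depend on $f$. Since $S\subset\{h<\Delta\}$, the set $S$ is bounded when $\mathcal C$ is bounded or the regularizer is coercive.

The next lemma says that one evaluation moves a point into $S$. Its inequality is the usual proximal-gradient decrease [3].

**Lemma 3.1.** *Under A3, let $\lambda=(L+\Lambda)/2$, $\nu=(\lambda-L)/2$, and $J(x)\in P_\lambda(x-\nabla f(x)/\lambda)$. If $\Psi(x)\le\Psi(x^0)$, then $J(x)\in S$ and*
$$\Psi(J(x))\le\Psi(x)-\nu\|J(x)-x\|^2.\tag{3}$$

*Proof.* Minimizing the upper bound in A3 and using $f\ge0$ gives $\|\nabla f(x)\|^2\le2Lf(x)$. For $u=x-\nabla f(x)/\lambda$ it follows that
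$$e_\lambda(u)\le h(x)+\frac{\|\nabla f(x)\|^2}{2\lambda}\le\Psi(x)<\Delta .$$
Thus $z=J(x)\in S$. Comparing $z$ with $x$ gives $h(z)+\nabla f(x)^T(z-x)+\frac\lambda2\|z-x\|^2\le h(x)$. Adding the inequality in A3 yields (3). $\square$

Conversely, approximate stationarity can be confined to an $s$-dimensional piece of $S$. The proof adapts the dimension argument for generic active manifolds of Drusvyatskiy, Ioffe, and Lewis [13].

**Lemma 3.2.** *Assume A4 and $S\ne\emptyset$. There are an $s$-dimensional $C^{p+1}$ manifold $\mathcal M$ on which $h$ is $C^{p+1}$, a point $\bar z\in\mathcal M$, and a function $f_0(x)=\frac\mu2\|x-\bar u\|^2$ with $0<\mu<\Lambda$, such that:*

1. *$\bar e:=(f_0+h)(\bar z)<\Delta$ and, for some $c_0>0$ and all $x$, $(f_0+h)(x)\ge\bar e+c_0\|x-\bar z\|^2$.*
2. *If $v\in\partial h(x)\cup K(x)$ and $(x,v)$ is close enough to $(\bar z,-\nabla f_0(\bar z))$, then $x\in\mathcal M$ and $v\in\hat\partial h(x)$.*

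*Proof.* If $z\in P_\lambda(u)$, $v=\lambda(u-z)$, and $\mu>\lambda$, then expanding the squares gives, for all $x$,
$$h(x)+\frac\mu2\Big\|x-z-\frac v\mu\Big\|^2\ge h(z)+\frac{\|v\|^2}{2\mu}+\frac{\mu-\lambda}2\|x-z\|^2.\tag{4}$$
So increasing $\lambda$ while keeping $(z,v)$ creates quadratic growth and does not increase the minimum value.

Partition $\mathcal C$ into $C^{p+1}$ cells compatible with $S$, on which $h$ is $C^{p+1}$ and the components of $g,G$ have constant signs. Consider the pairs $(x,v)$ such that $v$ projects, on the tangent space of the cell of $x$, to the gradient of $h$ along that cell. They form a definable set of dimension $n$. Its closure $\mathcal G$ has dimension $n$ and contains the graphs of $\partial h$ and $K$.

Take an $s$-dimensional cell of $S$ and remove the closures of the other cells of $S$. What remains is a nonempty manifold $\mathcal M$, relatively open in $S$. Pick $z_0\in\mathcal M$. By (4), there are $\lambda<\Lambda$ and $u_0$ with $e_\lambda(u_0)<\Delta$ and quadratic growth at $z_0$. For $u$ in a small ball $\mathcal U$ about $u_0$, we still have $e_\lambda(u)<\Delta$, and $P_\lambda(u)$ is close to $z_0$. Hence $\emptyset\ne P_\lambda(u)\subset\mathcal M$.

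The set $\mathcal G_1=\{(z,\lambda(u-z))\mid u\in\mathcal U,\ z\in P_\lambda(u)\}$ lies in the graph of $\hat\partial h$. The map $(z,v)\mapsto z+v/\lambda$ sends it onto $\mathcal U$, so it has dimension $n$. Its intersection with the closure of $\mathcal G\setminus\mathcal G_1$ has smaller dimension. Therefore $\mathcal G$ and $\mathcal G_1$ coincide near some $(\bar z,\bar v)\in\mathcal G_1$. Apply (4) to this pair, with $\mu\in(\lambda,\Lambda)$ and $\bar u=\bar z+\bar v/\mu$. $\square$

## 4 A model-intensive algorithm

The algorithm needs only the following structure.

**Assumption A5.** *A known set $X$ meets at most $K_0\delta^{-s}$ cubes of a grid of side $\delta$, for every $\delta\le2$. There is a known $\nu>0$ such that, whenever $\Psi(x)\le\Psi(x^0)$, one evaluation yields a point $J(x)\in X$ satisfying (3).*

Let $0<\varepsilon\le\min\{1,4M\}$ and $r=(\varepsilon/(4M))^{1/p}$. A *descent step* from $x$ computes
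$$x^+\in\operatorname*{argmin}_{\|z-x\|\le r}\ T_x(z)+h(z)+\tfrac\varepsilon2\|z-x\|.$$
If $\|x^+-x\|<r$, the whole algorithm stops and returns $x^+$.

**Lemma 4.1.** *Under A2, a descent step does not increase $\Psi$. It either returns an $\varepsilon$-stationary point or decreases $\Psi$ by at least $\varepsilon r/4$.*

*Proof.* The function $f-T_x$ is $(\varepsilon/4)$-Lipschitz on $B(x,r)$, so $\Psi(x^+)\le\Psi(x)-\frac\varepsilon4\|x^+-x\|$. If $x^+$ is interior, the sum rule [17, Ex. 10.10] gives $v\in\partial h(x^+)$ with $\|\nabla T_x(x^+)+v\|\le\varepsilon/2$. Then $\|\nabla f(x^+)+v\|\le3\varepsilon/4$. $\square$

For $\delta\in(r,2]$, set
$$\xi=M(\delta\sqrt n)^{p+1},\qquad m=\Big\lfloor\frac{8\xi}{\varepsilon r}\Big\rfloor+1,\qquad \omega=2\sqrt{\xi/\nu}+\delta\sqrt n+\delta .$$
Let $\mathcal Q$ consist of the closed grid cubes of side $\delta$ that meet $\mathcal C$ and are within distance $\omega$ of $X$. Since $\omega=O(\delta)$, we have $|\mathcal Q|=O(\delta^{-s})$.

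To *inspect* $Q\in\mathcal Q$, evaluate $f$ at its center $c$, choose by a fixed rule a minimizer $w_Q$ of $T_c+h$ on $Q$, and evaluate $f$ at $w_Q$. Then
$$\Psi(w_Q)\le\min_Q\Psi+2\xi.\tag{5}$$

Sampling before local search is an idea of Aldous [1]. On the cube, sampling, descending, and then exploring a component of low cells is the scheme of [16, 18]. Here the grid covers only a thin neighborhood of $X$, which descent might leave. The jumps $Q\to J(w_Q)$ in Step 3 are added to prevent this.

**Algorithm 4.1.** The parameters are $\delta$ and a positive integer $k$.

**Step 1.** Inspect $k$ independent uniform samples from $\mathcal Q$. Let $x^1$ have the least value of $\Psi$ among $x^0$ and the sampled points $w_Q$. Call $Q\in\mathcal Q$ *low* if $\Psi(w_Q)<\Psi(x^1)$.

**Step 2.** Take $m$ descent steps from $x^1$, reaching $x^2$, and put $x^3=J(x^2)$.

**Step 3.** Build the smallest family $\mathcal E$ with the following two properties. It contains the low cubes that contain $x^3$. With each member $Q$, it contains all low cubes that touch $Q$ or contain $J(w_Q)$.

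**Step 4.** Let $x^4$ have the least value of $\Psi$ among $x^3$ and the points $w_Q$, $Q\in\mathcal E$. Take descent steps from $x^4$ until the algorithm stops.

**Theorem 4.2.** *Assume A2 and A5. With $\delta=2r^{(2p+2)/(s+2p+2)}$ and $k=\lceil\delta^{-s/2}\rceil$, Algorithm 4.1 returns an $\varepsilon$-solution on every run. Its expected number of evaluations is $O(\varepsilon^{-\gamma(s)})$. A deterministic variant uses $O(\varepsilon^{-(p+1)s/(p(s+p+1))})$ evaluations. The constants depend only on $n,p,s,M,\nu,K_0$.*

*Proof.* By Lemma 4.1, any returned point is an $\varepsilon$-solution. Suppose that the algorithm does not stop in Step 2. Then
$$\Psi(x^4)\le\Psi(x^3)<\Psi(x^1)-2\xi .$$
By (5), every cube of $\mathcal Q$ containing a point of value at most $\Psi(x^3)$ is low. In particular, $x^4$ lies in a cube of $\mathcal E$. Also by (5),
$$\Psi\ge\Psi(x^4)-2\xi\quad\text{on every cube of }\mathcal E.\tag{6}$$

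We claim that every iterate of Step 4 lies in a cube of $\mathcal E$. Suppose that the iterate $x$ lies in $Q\in\mathcal E$. Then $\Psi(w_Q)\le\Psi(x^4)+2\xi$. Moreover, $\Psi(J(w_Q))\ge\Psi(x^4)-2\xi$. Otherwise, a cube containing $J(w_Q)\in X$ would be low, would belong to $\mathcal E$, and would violate (6).

Now (3) gives $\nu\|J(w_Q)-w_Q\|^2\le4\xi$. Therefore
$$\operatorname{dist}(x^+,X)\le2\sqrt{\xi/\nu}+\delta\sqrt n+r\le\omega .$$
A cube containing $x^+$ thus belongs to $\mathcal Q$ and is low. It touches $Q$ because $r<\delta$, so it belongs to $\mathcal E$. This proves the claim. By (6) and Lemma 4.1, Step 4 stops within $m$ steps.

Order the cubes by increasing $\Psi(w_Q)$. The $i$-th cube can be low only if no sample falls among the first $i$. Hence the expected number of low cubes is at most
$$\sum_{i=1}^{|\mathcal Q|}\Big(1-\frac i{|\mathcal Q|}\Big)^k\le\frac{|\mathcal Q|}{k+1}.$$
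Each member of $\mathcal E$ causes at most $3^n+2^n$ inspections. The expected cost is therefore
$$O(k+|\mathcal Q|/k+m)=O\big(\delta^{-s/2}+(\delta/r)^{p+1}\big)=O(\varepsilon^{-\gamma(s)}).$$

For the deterministic variant, inspect all of $\mathcal Q$ in Step 1. No cube is then low, so the algorithm stops in Step 2. The cost is $O(\delta^{-s}+(\delta/r)^{p+1})$, and we take $\delta=2r^{(p+1)/(s+p+1)}$. $\square$

**Corollary 4.3.** *Assume A2.*

1. *If $\{\Psi\le\Psi(x^0)\}$ lies in a known ball, then Theorem 4.2 holds with $s=n$.*
2. *If A3 and A4 hold and $S$ is bounded, then Theorem 4.2 holds with $s$ equal to the proximal dimension.*

*In both cases, the same bounds apply to finding an $(\eta/\eta/2\varepsilon)$-AKKT point of (2), for any $\eta>0$.*

*Proof.* In the first case, take the ball as $X$, the identity as $J$, and $\nu=1$. In the second, take $X=S$ and use Lemma 3.1. The last assertion follows from Lemma 2.1. $\square$

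## 5 Separable and linearly-constrained problems

We first consider
$$h(x)=\sigma\sum_{i=1}^n\pi(|x_i|)\ \text{ on }\mathcal C,\quad\text{where }\mathcal C\text{ is stable under setting a coordinate to zero.}\tag{7}$$
Examples of such sets are $\mathbb R^n$, boxes containing the origin, packing polyhedra, and complementarity constraints between variables.

Bounds on the supports of minimizers are classical [11, 15]. We apply arguments of that type to $S$. Put
$$u_\lambda=\inf_{t>0}\Big(\frac t2+\frac{\sigma\pi(t)}{\lambda t}\Big),\qquad 
\kappa_\lambda=\frac\lambda2u_\lambda^2=\frac12\inf_{t>0}\Big(\frac t2+\frac{\sigma\pi(t/\sqrt\lambda)}t\Big)^2 .$$
Concavity gives $\kappa_\lambda>0$. The last expression shows that $\kappa_\lambda$ is nonincreasing and upper semicontinuous in $\lambda$. Let
$$s_*=\lceil\Delta/\kappa_\Lambda\rceil-1 .$$

**Theorem 5.1.** *Under (7), every point of $S$ has at most $s_*$ nonzero coordinates. If $\mathcal C=\mathbb R^n$ and $\pi$ is definable, then $s=\min\{n,s_*\}$.*

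*Proof.* Let $z\in P_\lambda(u)$ and $t=|z_i|>0$. Setting $z_i$ to zero cannot improve the proximal objective, so $\lambda z_iu_i\ge\sigma\pi(t)+\lambda t^2/2$. Hence $z_iu_i>0$ and $|u_i|\ge u_\lambda$. Coordinate $i$ contributes $\sigma\pi(t)+\frac\lambda2(|u_i|-t)^2$ to $e_\lambda(u)$.

By definition, $\sigma\pi(t')\ge\lambda t'u_\lambda-\lambda t'^2/2$ for all $t'>0$. If $t\le u_\lambda$, the contribution is therefore at least
$$\lambda tu_\lambda-\tfrac\lambda2t^2+\tfrac\lambda2(u_\lambda-t)^2=\kappa_\lambda .$$
If $t>u_\lambda$, it is at least $\sigma\pi(u_\lambda)\ge\kappa_\lambda$. Since $\kappa_\lambda\ge\kappa_\Lambda$ and $e_\lambda(u)<\Delta$, the first assertion follows.

Now let $\mathcal C=\mathbb R^n$ and $k=\min\{n,s_*\}$. Choose $\lambda<\Lambda$ with $k\kappa_\lambda<\Delta$. For scalar $u$ slightly above $u_\lambda$, the scalar proximal problem has only positive minimizers. Its value is at most $\lambda u^2/2$, and $k\lambda u^2/2<\Delta$. A minimizer $t$ determines $u=t+\sigma\pi'(t)/\lambda$. These minimizers thus form an infinite definable set, which contains an interval $I$. Hence $I^k\times\{0\}\subset S$. $\square$

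**Corollary 5.2.** *Assume A2, A3, (7), and $\pi'(0^+)=\infty$. An $\varepsilon$-solution can be found with one gradient and an expected number $O(\varepsilon^{-\gamma(s_*)})$ of values of $f$. The constant depends only on $p,M,\sigma,\pi,\Lambda,\Delta$, and not on $n$ or $\mathcal C$.*

*Proof.* Compute $J(x^0)$ as in Lemma 3.1, and let $V$ be the coordinate subspace of its support. Then $\dim V\le s_*$. Since $f\ge0$, the level set in $V$ lies in the cube $|x_i|\le\pi^{-1}(\Delta/\sigma)$. Apply Corollary 4.3(1) in $V$, starting from $J(x^0)$.

For $z\in\mathcal C$, its projection $z_V$ on $V$ is feasible. Moreover, $h(z)-h(z_V)$ exceeds any fixed multiple of $\|z-z_V\|$ once this norm is small. Thus $\hat\partial(h|_V)(x)+V^\perp\subset\hat\partial h(x)$, and by taking limits the same inclusion holds for $\partial$. The output is therefore $\varepsilon$-stationary in $\mathbb R^n$.

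Inside $V$, the analysis uses only that a model on a ball of radius $\rho$ has error $O(M\rho^{p+1})$ in value and $O(M\rho^p)$ in gradient. Interpolate $f$ by a polynomial of degree $p$ on a fixed unisolvent set, scaled to the ball. This polynomial differs from $T_x$ by the interpolant of $f-T_x$. It therefore satisfies both bounds, with constants depending only on $p$ and $s_*$, and it can replace $T_x$. $\square$

For $\pi(t)=t^q$ with $0<q<1$, direct minimization gives
$$\kappa_\Lambda=\frac{\sigma(2-q)^2}{4(1-q)}\Big(\frac{2\sigma(1-q)}\Lambda\Big)^{q/(2-q)} .$$
For the square root used in the experiments of [5], this is $\frac98\sigma^{4/3}\Lambda^{-1/3}$. If $s_*=10$, the exponent drops from $3/2$ to $15/16$ for $p=2$, and from $4/3$ to $20/27$ for $p=3$, in any number of variables.

The next result allows arbitrary linear constraints. Here the constant in Corollary 4.3 may depend on the data.

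**Theorem 5.3.** *Let $\mathcal C$ be a polyhedron, and let $h(x)=\sigma\sum_j|a_j^Tx-b_j|^q$ on $\mathcal C$, with $0<q<1$. Suppose that at most $k_0$ eigenvalues of $\sum_ja_ja_j^T$ are smaller than $\mu_0>0$. Then*
$$s<k_0+\frac\Delta{\sigma\theta^q},\qquad\text{where }\ \theta=\Big(\frac{\sigma\mu_0q(1-q)}\Lambda\Big)^{1/(2-q)} .$$

*Proof.* Partition $\mathcal C$ into relatively open polyhedra on which the active constraints and the signs of the residuals $r_j=a_j^Tx-b_j$ are constant. Suppose that a piece with direction space $V$ contains $z\in S$. For $v\in V$, we have $a_j^Tv=0$ whenever $r_j=0$. The second-order condition at the proximal point $z$ gives, for some $\lambda<\Lambda$,
$$\sigma q(1-q)\sum_{r_j\ne0}|r_j|^{q-2}(a_j^Tv)^2\le\lambda\|v\|^2 .$$
Fewer than $\Delta/(\sigma\theta^q)$ indices have $|r_j|\ge\theta$. If $\dim V\ge k_0+\Delta/(\sigma\theta^q)$, then some unit $v\in V$ is orthogonal to their vectors $a_j$ and to the exceptional eigenvectors. For this $v$, the left side is at least $(\Lambda/\mu_0)\sum_j(a_j^Tv)^2\ge\Lambda$, a contradiction. $\square$

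## 6 Lower bound

Throughout this section we assume that
$$s+p<(s-2)\sqrt{p+1}.\tag{8}$$
We construct hard functions on $\mathbb R^s$ and then transfer them to the manifold of Lemma 3.2. The functions are random, so it suffices to treat deterministic algorithms and then average over the seed. The output counts as one more query.

### 6.1 Hard functions in $s$ variables

Nested channels running through platforms, hidden exits, and folded strips appear in [16, 18, 21], following [6, 19]. We use these ideas in a construction that works for every $p$ and has compact support. The notation of this subsection is local to it.

Write points as $(t,y)\in\mathbb R\times\mathbb R^d$ with $d=s-1$, and call $t$ the time. A query returns all derivatives at a point. The letter $C$ denotes constants independent of the large parameter $N$.

Fix a smooth nonincreasing function $\beta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $\min\{\beta,1-\beta\}\le C|\beta'|$. For instance, let $-\beta'(v)$ be proportional to $e^{-1/((v-1)(2-v))}$ on $(1,2)$. Put
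$$b_{c,r}(y)=\beta(\|y-c\|/r),\qquad \chi(v)=1-\beta(3v),\qquad w=N^{1/(p+1)},$$
$$\alpha=\frac{s+p}{(p+1)(s-2)},\qquad \alpha_*=\frac{s+p+1}{(p+1)(s-1)}<\alpha .$$
Condition (8) says that $\alpha^2<1/(p+1)$.

For $T\in\{N^\alpha,N^{\alpha_*}\}$, set $w'=T^{1/(p+1)}$, $\Gamma=T^{1/d}$, and $\rho=w/\Gamma$. Comparing exponents gives
$$\Gamma w'\le T^\alpha=o(w),\qquad \Gamma w\le TN^{-1/C}.\tag{9}$$
In particular, $w'\le\rho$ for large $N$. Moreover, $T^{d-1}=Nw^d$ if $T=N^\alpha$, and $T^d=Nw^{d+1}$ if $T=N^{\alpha_*}$.

**Lemma 6.1.** *Fix an integer $k\ge0$. For large $N$, there is a random smooth function $U$ on $[0,D]\times\mathbb R^d$, with $D$ deterministic and of order $N$, that has the following properties.*

1. *$U=(N+2t)b_{0,w}$ near $t=0$, and $U=(N+2t)b_{c,w}$ near $t=D$. The exit $c$ is uniform in $B(0,N^\alpha)$. Also, $U=0$ for $\|y\|\ge2N^\alpha$.*
2. *$0\le U\le CN$, the derivatives of $U$ of order $p+1$ are bounded by $C$, and $\|\nabla(t-U)\|\ge1/C$.*
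3. *There are a random set $Z$ and a random oracle, the decoy, which is independent of $c$ and agrees with the oracle of $U$ outside $Z$. For each $\vartheta>\alpha^k$, an algorithm making at most $N^{1-\vartheta}$ queries to $U$ hits $Z$ with probability $o(1)$, uniformly over algorithms.*

*Proof.* For $k=0$, take $D=N$ and $U=(N+2t)b_{\chi(t/N)c,w}$, and let $Z$ be the whole domain. Property 3 is vacuous because no query is allowed. Property 2 is verified as in stage 6 below.

*Construction.* For $k\ge1$, let $T=N^\alpha$, $m=\lceil N/T\rceil$, and $c_1=0$. Draw the following independently, for $1\le i\le m$:

- $c_{i+1}$ uniform in $B(0,T)$, $z_i$ uniform in $B(0,w/2)$, and $\omega_i$ uniform in $[0,T]$;
- a function $U_i$ of level $k-1$ with parameter $T$, together with its set and decoy. Denote its length by $D'$ and its exit by $c_i'$.

Time is divided into $m$ equal half-open windows, each consisting of seven stages. In window $i$, except in stage 2, set
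$$U=A\,b_{c_i,R}+a\,b_{c,r},\qquad a=N+2t-A,$$
with the parameters in the table. In each row, $\chi$ is evaluated at the elapsed fraction of that stage.

| Stage | Duration | $A$ | $R$ | $c-c_i$ | $r$ |
|---|---|---|---|---|---|
| 0 | $\omega_i$ | $0$ | – | $0$ | $w$ |
| 1 | $T/4$ | $A_i$ | $w$ | $0$ | $(1-\chi)w+\chi w'$ |
| 3 | $T$ | $A_i$ | $w$ | $(1-\chi)c_i'+\chi z_i$ | $(1-\chi)w'+\chi\rho$ |
| 4 | $T$ | $A_i$ | $\Gamma^\chi w$ | $\Gamma^\chi z_i$ | $\Gamma^\chi\rho$ |
| 5 | $w\log N$ | $A_i+T-E$ | $\Gamma w$ | $\Gamma z_i$ | $w$ |
| 6 | $2T-\omega_i$ | $0$ | – | $(1-\chi)\Gamma z_i+\chi(c_{i+1}-c_i)$ | $w$ |

Here $t_i$ is the starting time of stage 2, $A_i=N+2t_i-T$, and $E=T(1+A_i/T)^\chi$. Stage 2 has duration $D'$, and there
$$U=A_ib_{c_i,w}+U_i(t-t_i,y-c_i).$$
By (9), in stages 2–5 the second term is supported where the first bump equals one. Consecutive formulas coincide near each junction. Hence $U$ is smooth, and property 1 holds with exit $c_{m+1}$.

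*Smoothness.* By (9), all radii are at most $T$, and the $j$-th time derivatives of all centers and radii are $O(T^{1-j})$ for $j\ge1$. So a bump of radius $r$ has $j$-th derivatives $O(r^{-j})$.

Each amplitude has $j$-th derivative of order at most its radius to the power $p+1-j$. Indeed, $a=O(T)$ and $r\ge w'$ in stages 1, 3, and 4. All other amplitudes are $O(N)$ and have radius at least $w$. In stage 5 we also use $|E^{(j)}|\le CEw^{-j}$. Leibniz's rule now gives the derivative bound.

*Gradient.* In stage 2, the bound follows by induction where $\|y-c_i\|\le w$, and $\partial_t(t-U)=1$ elsewhere.

In the other stages, the $y$-gradients of the two terms either point in the same direction or have disjoint supports. Centers and radii move at bounded speed. With dots denoting time derivatives, it follows that
$$\partial_t(t-U)=\Sigma+O(\|\nabla_yU\|),\qquad \Sigma=1-\dot A\,b_{c_i,R}-\dot a\,b_{c,r}.$$
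We have $\dot A\le0$ and $2\le\dot a=2-\dot A\le Ca/r$. The last inequality uses $a\ge T/2$ and, in stage 5, $a\ge E$.

Write $b=b_{c,r}$. If $b=0$, then $\Sigma\ge1$. If $b>0$, then $\dot A=0$ or $b_{c_i,R}=1$, and in either case $\Sigma=-1+\dot a(1-b)$. For $b\le1/4$, this is at least $1/2$. For $b>1/4$, the choice of $\beta$ gives
$$\dot a(1-b)\le Ca\|\nabla_yb\|\le C\|\nabla_yU\| .$$
Thus $|\partial_t(t-U)|\ge1/2-C\|\nabla_yU\|$ in all cases, which completes property 2.

*Hitting probabilities.* Let $Y_j$ be the part of $\operatorname{supp}U$ in window $j$. Let $Z_i$ consist of the translated set of $U_i$ in stage 2 and the tube $\|y-c\|\le2r$ in stages 3–6. Let $\mathcal F_i$ be generated by $c_1,\dots,c_i$, by $\omega_1,\dots,\omega_i$, and by the remaining draws for windows before $i$.

Define an oracle $\mathcal O_i$ as follows. It is exact before time $t_i$, and it uses the decoy of $U_i$ in stage 2. It omits the term $ab_{c,r}$ in stages 3–6, and it returns zero in later windows. It is correct outside $Z_i\cup\bigcup_{j>i}Y_j$. It is determined by $\mathcal F_i$ and the decoy of $U_i$.

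Let $x$ be a point determined by these same data. Then $x$ is independent of $c_i'$, $z_i$, $c_{i+1}$, and the draws for later windows. In stages 0–5 of window $j>i$, the support lies within $2\Gamma w$ of $c_j$. In stage 6, one of $c_j,c_{j+1}$ has weight at least $1/2$ in the center. Consequently,
$$\Pr\Big(x\in\bigcup_{j>i}Y_j\Big)\le C(\Gamma w/T)^d=C/N.\tag{10}$$
We also claim that
$$\Pr(x\text{ lies in stages 3–6 of }Z_i)\le C/T.\tag{11}$$
In stage 3, consider the larger of $(1-\chi)w'$ and $\chi\rho$. With the other variables fixed, a hit confines $c_i'$ to a ball of radius $4w'$, or $z_i$ to a ball of radius $4\rho$. In stages 4 and 5, it confines $z_i$ to radius $2\rho$. In stage 6, it confines $z_i$ to radius $4\rho$, or $c_{i+1}$ to radius $4w$. By (9), each probability is $O(\Gamma^{-d})=O(1/T)$.

*Adaptive queries.* Choose $\vartheta'\in(\alpha^{k-1},\vartheta/\alpha)$ and put $n'=\lfloor T^{1-\vartheta'}\rfloor$. Continue the algorithm arbitrarily if it stops, and simulate it in phases $i=1,\dots,m-1$. Phase $i$ ends with its first query in $Z_i$ or with its $(n'+1)$-th query, whichever comes first. Earlier queries of the phase are answered by $\mathcal O_i$. The last one receives the true answer if it lies in the first $i$ windows, and zero otherwise.

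The transcript before phase $i$ is $\mathcal F_i$-measurable. The queries of the phase form an initial segment of the $n'+1$ candidates obtained by continuing against $\mathcal O_i$. Estimates (10) and (11) apply to each candidate.

By (10), the probability that some candidate of some phase hits a later $Y_j$ is at most $Cm(n'+1)/N=o(1)$. Outside this event, the simulation is the true run and avoids $Y_m$.

A phase has fewer than $n'+1$ queries only if one of its first $n'$ candidates lies in $Z_i$. For stage 2 this has probability $o(1)$ by induction, since $U_i$ is independent of $\mathcal F_i$ and agrees with its decoy until the first hit. For stages 3–6 the probability is at most $Cn'/T=o(1)$.

By Markov's inequality, with probability $1-o(1)$ at least half of the phases have full length. They then contain at least $(m-1)T^{1-\vartheta'}/2\ge N^{1-\vartheta}$ queries. Take $Z=Y_m$, and let the decoy be exact in the first $m-1$ windows and zero in the last. It is independent of $c_{m+1}$. $\square$

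**Lemma 6.2.** *Fix $\vartheta>0$. For large $N$, there is a random smooth function $F$ on $\mathbb R^s$, supported in $B(0,R_N)$ with $R_N=CN^{2/s}w$, such that $F(0)=-N$ and*
$$\|\nabla^jF\|\le Cw^{p+1-j}\qquad(0\le j\le p+1).\tag{12}$$
*An algorithm making at most $N^{1-\vartheta}$ queries finds a point with $F\le-N$ and $\|\nabla F\|<1/C$ with probability $o(1)$, uniformly over algorithms.*

*Proof.* Choose $k\ge1$ with $\alpha^k<\vartheta$. Repeat the last induction step of Lemma 6.1 with $T=N^{\alpha_*}$, keeping the lower levels unchanged. Only the bound (10) used $T=N^\alpha$. We restore it by shortening stage 4.

Let $\tau(t)$ be the old time as a function of the new time, with $\tau(0)=0$. Set $\dot\tau=1$ outside stage 4. Stage 4 now lasts $w\log N$, and after new time $v$ in it the elapsed old time is
$$v+(T-w\log N)\,\chi\big(v/(w\log N)\big).$$
The windows remain deterministic. Denote their total length again by $D$, and put $F_1(t,y)=\tau(t)-U(\tau(t),y)$. Since $\dot\tau\ge1$, we still have $\|\nabla F_1\|\ge1/C$.

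In the shortened stage, for $j\ge1$, the $j$-th derivative of $\chi\log\Gamma$ is $O(w^{-j})$. On the support, the map $(t,y)\mapsto\Gamma^{-\chi}(y-c_i)$ therefore has $j$-th derivatives $O(w^{1-j})$. The two bumps are $b_{0,w}$ and $b_{z_i,\rho}$ composed with this map, so their $j$-th derivatives are $O(w^{-j})$ and $O(\rho^{-j})$. The $j$-th derivatives of $a$ and $\tau$ are $O(Tw^{-j})$, while $a=O(T)$ and $T\le\rho^{p+1}$. Thus $\nabla^{p+1}F_1$ remains bounded.

Stages 4 and 5 together now last $2w\log N$. Their position in window $j$ is shifted by $\omega_j$, which is independent of $c_j$. In the other stages the support has radius $2w$. The right side of (10) can therefore be replaced by
$$C\Big(\frac wT\Big)^d+C\,\frac{w\log N}T\Big(\frac{\Gamma w}T\Big)^d\le\frac{C\log N}N.\tag{13}$$

Extend the first and last windows by $w$, using the formulas in property 1 and $\dot\tau=1$. Let $0\le\phi\le1$ be a smooth cutoff at scale $w$, equal to one on $[0,D]$ and supported in $(-w,D+w)$. Let $\Theta$ be smooth and nondecreasing, with $\Theta(v)=v$ for $v\le-3/4$ and $\Theta(v)=0$ for $v\ge-1/2$. Define
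$$F_2=N\phi(t)\,\Theta(F_1/N).$$
Since $F_1=O(w^{p+1})$ and $\nabla^{p+1}F_1=O(1)$, the interpolation inequalities on cubes of side $w$ give (12) for $F_1$, and hence for $F_2$.

We have $F_2(0)=-N$, and $F_2>-N$ for $t<0$. For $0\le t\le D$, the inequality $F_2\le-N$ implies $\nabla F_2=\nabla F_1$. So every point with $F_2\le-N$ and a small gradient lies in $Y_m$.

The function $F_2$ vanishes outside $\bigcup_jY_j$, and $\tau$ is $\mathcal F_i$-measurable on the first $i$ windows. The simulation in Lemma 6.1 thus applies to $F_2$, with (13) in place of (10). The logarithm is harmless because $m(n'+1)/N$ decays as a power of $N$.

It remains to fold the support. Let $\ell=D/T+1$. Take a path that traverses a cubic grid of spacing $100$ in $\mathbb R^s$ row by row. Round its corners with copies of one smooth arc of curvature at most $1/10$, and use a parallel normal frame along it. This gives an embedding $\Xi$ of $[-1,\ell]\times B(0,3)$ into $B(0,C\ell^{1/s})$ with $\Xi(0)=0$. The derivatives of $\Xi$ and $\Xi^{-1}$ of orders $1$ to $p+1$ are bounded independently of $\ell$.

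Put $F(\zeta)=F_2(T\,\Xi^{-1}(\zeta/T))$, extended by zero. Since $T\ge w$, this preserves (12) and the gradient bound up to constants. The support has radius at most $C(NT^d)^{1/s}=CN^{2/s}w$. $\square$

### 6.2 Transfer to the regularized problem

**Theorem 6.3.** *Fix cheap data satisfying A4 whose proximal dimension $s$ satisfies (8). There are $L<\Lambda$, $M>0$, and $x^0\in\mathcal C$ with the following property. Let $\vartheta>0$, and let $\varepsilon$ be small enough. For every randomized algorithm making at most $\varepsilon^{-\gamma(s)+\vartheta}$ evaluations, there is an $f$ satisfying A2 and A3 on which it returns an $\varepsilon$-solution with probability less than $1/2$. The same holds for $\varepsilon$-KKT points with $\Psi(x)\le\Psi(x^0)$.*

*Proof.* Take the objects of Lemma 3.2 and set $x^0=\bar z$. Let $\zeta(x)\in\mathbb R^s$ be orthonormal coordinates of the projection of $x-\bar z$ on the tangent space of $\mathcal M$ at $\bar z$. Near $\bar z$, the manifold is a graph $x=X(\zeta)$ over an open ball $B$ centered at zero. Put
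$$\psi(\zeta)=(f_0+h)(X(\zeta))-\bar e\ge c_0\|\zeta\|^2 .$$
After shrinking $B$, the function $\psi$ is convex, $\|\nabla\psi\|^2\le C_0\psi$, and $X'$ is bounded.

We first cancel $\psi$ near zero while spending almost none of the curvature allowed by A3. Given a small $v_0>0$, define $\Upsilon(0)=0$ and $\Upsilon'(v)=\beta(2+C_1^{-1}\log(v/v_0))$. Choose $C_1$ so large that $|v\Upsilon''(v)|\le(\Lambda-\mu)/(4C_0)$. Then $\hat\psi=\Upsilon\circ\psi$ is constant outside a compact subset of $B$, and we extend it by that constant. It satisfies
$$0\le\hat\psi\le v_0,\qquad \|\nabla\hat\psi\|^2\le C_0v_0,\qquad \nabla^2\hat\psi\succeq-\tfrac{\Lambda-\mu}4I .$$
Moreover, $\hat\psi\le\psi$ on $B$, with equality on some $B(0,\varrho)$, $0<\varrho\le1$.

Let $F$ be given by Lemma 6.2 with parameter $\vartheta/(2\gamma(s))$, and put
$$\varphi(\zeta)=c_1(\varrho/R_N)^{p+1}F(R_N\zeta/\varrho).$$
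By (12), a constant $c_1>0$ independent of $N$ makes the derivatives of $\varphi$ of orders $0$ to $p+1$ at most $v_0$ in norm. Define
$$f(x)=f_0(x)-\hat\psi(\zeta(x))+\varphi(\zeta(x))+2v_0 .$$
For small $v_0$, we have $f\ge0$, $\Psi(x^0)<\Delta$, and $\nabla^2f\preceq LI$ with $L=(\Lambda+\mu)/2$. Assumption A2 holds with an $M$ independent of $F$, $N$, and $\vartheta$.

Suppose that $\Psi(x)\le\Psi(x^0)$ and $\|\nabla f(x)+v\|\le\varepsilon$, where $v\in\partial h(x)\cup K(x)$. Quadratic growth gives $c_0\|x-\bar z\|^2\le2v_0$, and so $\|v+\nabla f_0(\bar z)\|\le\varepsilon+O(\sqrt{v_0})$. Fix $v_0$ small enough, depending only on the objects of Lemma 3.2. For small $\varepsilon$, that lemma then gives $v\in\hat\partial h(x)$ and $x=X(\zeta)$ with $\zeta\in B$. On the manifold,
$$\Psi\circ X=\bar e+2v_0+(\psi-\hat\psi)+\varphi .$$
Hence $\varphi(\zeta)\le\varphi(0)<0$. Thus $\|\zeta\|<\varrho$, and $\psi=\hat\psi$ near $\zeta$. Since $v$ is a Fréchet subgradient,
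$$\nabla\varphi(\zeta)=X'(\zeta)^T(\nabla f(x)+v)=O(\varepsilon).$$
At the point $R_N\zeta/\varrho$ we therefore have $F\le-N$ and $\|\nabla F\|=O(\varepsilon R_N^p)$.

Choose $N$ so that $\varepsilon R_N^p$ is a sufficiently small constant. Since $R_N=CN^{2/s+1/(p+1)}$, this $N$ has order $\varepsilon^{-\gamma(s)}$. Each evaluation of $f$ is simulated by one query to $F$, and the budget is within that of Lemma 6.2. The success probability, averaged over $F$, is thus $o(1)$. Some realization of $f$ has the required property. $\square$

By Markov's inequality, the same lower exponent applies to the expected cost of algorithms that always succeed. Combining the upper and lower bounds gives the following statement.

**Corollary 6.4.** *Suppose that A4 holds, $S$ is bounded, and $s$ satisfies (8). Consider the exponents $\gamma$ such that, for all $L<\Lambda$ and $M>0$, an $\varepsilon$-solution can be found under A2 and A3 in $O(\varepsilon^{-\gamma})$ expected evaluations. The least of them is $\gamma(s)$. For unconstrained $L_q$ regularization with $0<q<1$, if $s_*$ satisfies (8), this exponent is $\gamma(s_*)$ in every dimension $n\ge s_*$.*

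## 7 Final remarks

In the bound of [5], the regularizer has no effect on the exponent. Under the hypotheses of Corollary 6.4, the regularizer and the constraints determine the optimal exponent through one integer. The gain is largest when the regularization is strong relative to $\Lambda$ and $\Delta$, and it has order $1/s$ when $s$ is large.

Three questions remain open. First, we have not determined the optimal exponent when (8) fails. The results for the cube [16, 18] show that it can be smaller than $\gamma(s)$ in low dimensions. Second, we do not claim that the deterministic bound of Theorem 4.2 is optimal, and cutting methods do better on the cube [6, 16]. Third, our algorithm minimizes nonconvex models globally, so it is natural to ask whether local subproblem solvers can attain the same evaluation bounds.

## References

[1] D. Aldous, Minimization algorithms and random walk on the $d$-cube, *Annals of Probability* 11, pp. 403–413, 1983.

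[2] R. Andreani, G. Haeser, and J. M. Martínez, On sequential optimality conditions for smooth constrained optimization, *Optimization* 60, pp. 627–641, 2011.

[3] H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Mathematical Programming* 137, pp. 91–129, 2013.

[4] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Mathematical Programming* 163, pp. 359–368, 2017.

[5] E. G. Birgin, J. M. Martínez, and A. Ramos, On constrained optimization with nonconvex regularization, 2019, revision of March 31, 2020.

[6] S. Bubeck and D. Mikulincer, How to trap a gradient flow, *SIAM Journal on Computing* 53, pp. 803–824, 2024.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120, 2020.

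[8] C. Cartis, N. I. M. Gould, and Ph. L. Toint, Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints, arXiv:1811.01220.

[9] X. Chen and Ph. L. Toint, High-order evaluation complexity for convexly-constrained optimization with non-Lipschitzian group sparsity terms, arXiv:1902.10767.

[10] X. Chen, Ph. L. Toint, and H. Wang, Partially separable convexly-constrained optimization with non-Lipschitzian singularities and its complexity, arXiv:1704.06919.

[11] X. Chen, F. Xu, and Y. Ye, Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, *SIAM Journal on Scientific Computing* 32, pp. 2832–2852, 2010.

[12] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Mathematical Journal* 84, pp. 497–540, 1996.

[13] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26, pp. 513–534, 2016.

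[14] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157.

[15] M. Nikolova, Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares, *Multiscale Modeling and Simulation* 4, pp. 960–991, 2005.

[16] W. Ou, A. Paudice, and X. Wang, Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization, arXiv:2612.42959.

[17] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.

[18] Y. Sun and C. Bao, Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle, arXiv:2612.46252.

[19] S. A. Vavasis, Black-box complexity of local minimization, *SIAM Journal on Optimization* 3, pp. 60–80, 1993.

[20] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.

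[21] H. Zhou, C. Liu, and T. Suzuki, Gradient descent is optimal for nonconvex optimization when $d\ge7$, arXiv:2612.39689.

[22] H. Zhou, M. Sugiyama, and T. Suzuki, Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds, arXiv:2610.02791.
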